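# Scale-Free Quantile Regression under Covariate Shift in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies quantile regression on $d$ fixed features, such as the last hidden layer of a pre-trained network, assuming only that the conditional quantile is linear in the features. The response may have atoms, gaps and arbitrary heteroscedasticity, and the design may be arbitrarily ill-conditioned. In this generality, minimizing the quantile loss is not uniformly consistent for conditional coverage, whichever weights are pre-trained from the covariates.

We construct a polynomial-time estimator whose conditional coverage error attains the minimax rate $\sqrt{d/n}$, up to a power of $\log n$, once $n$ exceeds a fixed power of $d$. No density bound, condition number or numerical precision enters the error bound, even logarithmically. Under covariate shift, suppose that the density ratio has second moment $V$ and is pre-trained with $L_2$ error $\varepsilon$. The target error is then $\sqrt{Vd/n}+\varepsilon(d/n)^{1/4}$, up to logarithms and a truncation remainder, and both terms are optimal.

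The estimator repeatedly recomputes its weights from the responses. The main technical step shows that this reuse of data costs only logarithmic factors.

**Keywords:** Adaptive data analysis, conditional coverage, distribution shift, minimax rates, self-calibration

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) predicts a threshold below which the response falls with a prescribed probability. Its usefulness for prediction intervals and risk assessment depends on this probability being right conditionally on the covariates. Conditional coverage is also what keeps a fitted quantile valid when the covariate distribution changes (Gibbs et al., 2025).

The theory of the method relies on conditions on the response near its quantile. A self-calibration condition, which acts as a lower bound on the conditional density, converts excess loss into estimation error (Steinwart and Christmann, 2011; Padilla et al., 2022). An upper bound on the density converts estimation error into coverage error. Recent coverage bounds for conformalized quantile regression also impose regularity on the conditional law (Min et al., 2026; Isaev et al., 2026). Such conditions are hard to check, and they fail for discrete responses and strong heteroscedasticity.

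Covariate shift is usually handled by importance weighting (Shimodaira, 2000; Ma et al., 2023). Feng et al. (2024) brought this approach to deep quantile regression. They pre-train the density ratio on unlabeled data, minimize the reweighted quantile loss, and ask how the accuracy of the first stage affects the second. Their analysis uses a two-sided adaptive self-calibration condition and weights that are independent of the responses. This leaves open whether a computable method can guarantee coverage without conditions on the response, and what pre-training contributes in that case.

The difficulty is computational. For continuous responses, a standard VC argument gives coverage error of order $\sqrt{d/n}$ for the maximizer of regression depth (Rousseeuw and Hubert, 1999; see also Gao, 2020). However, even evaluating depth is a densest hemisphere problem, which is NP-hard (Johnson and Preparata, 1978).

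The closest efficient algorithms that we know of restrict the noise. Diakonikolas et al. (2021b) combine a rescaling of the covariates with $\ell_1$ regression, and require each response to be noiseless with probability above $1/2$. Compton and Schramm (2026) treat heteroscedastic errors that are symmetric and unimodal. For classification with Massart noise, Diakonikolas et al. (2021a) remove the numerical precision from the sample complexity, with a polynomial dependence on $d$.

This paper gives an efficient estimator that needs no condition on the noise and has the optimal leading dependence on $d$. Its contributions are as follows.

(i) No weights computed from the covariates make the quantile loss uniformly consistent for coverage, even for a straight line with Gaussian noise (Theorem 1).

(ii) A polynomial-time estimator has coverage error $\mathcal O((\log n)^7\sqrt{d/n})$ for $n\ge(2d)^{C_0}$, where $C_0$ is universal (Theorem 2). Neither a lower nor an upper density bound is used. The scale of the problem affects only the running time. This is the main result.

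(iii) We determine the effect of a pre-trained density ratio on target coverage, with a matching lower bound (Theorems 3 and 4).

(iv) As a tool, we show that adaptively chosen queries whose covariance matrix has bounded operator norm can all be answered from one holdout sample at the non-adaptive accuracy (Lemma 3).

### 1.1 Outlines

Section 2 sets up the model, and Section 3 defines the estimators. Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in Appendix A.

### 1.2 Notations

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and set $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. For a measure $\mu$, we write $\mu[g]=\int g\,d\mu$ and denote its total mass by $|\mu|$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the Loewner order. Running time counts operations on real numbers. Gaussian draws have unit cost, and symmetric eigendecompositions have polynomial cost.

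## 2. Preliminaries

### 2.1 Quantile Regression and Conditional Coverage

We observe $n$ independent copies of $(X,Y)\sim P$. Fix $\tau\in(0,1)$, and let $f_0$ be a conditional $\tau$-quantile:

$$\mathbb P(Y<f_0(X)\mid X)\le\tau\le\mathbb P(Y\le f_0(X)\mid X).$$

Let $\phi$ be a fixed map into $\mathbb R^d$, and put $Z=\phi(X)$. The symbol $z$ always denotes a point of the unit ball. We are given a radius $B\ge1$ and a numerical tolerance $t\in(0,1)$.

**Assumption 1.** *There is $\theta_0$ with $\|\theta_0\|\le B$ such that, for all $x$, $\|\phi(x)\|\le1$ and $|f_0(x)-\theta_0^\top\phi(x)|\le t/n^2$.*

The conditional coverage error of a predictor $h$ at $x$ is

$$\Delta(h,x)=\big(\mathbb P(Y<h(x)-t\mid X=x)-\tau\big)_++\big(\tau-\mathbb P(Y\le h(x)+t\mid X=x)\big)_+ ,$$

and we write $\mathcal E_P(h)=P_X[\Delta(h,\cdot)]$. For $t=0$ and a continuous response, $\Delta(h,x)=|\mathbb P(Y\le h(x)\mid X=x)-\tau|$.

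Our error bounds do not involve $B$ or $t$, and the running time is polynomial in $\log(B/t)$. In an exactly linear model, $t$ can therefore be exponentially small. If the conditional density is at most $\tilde c$, removing the tolerance adds at most $\tilde ct$ to the error. If $Y$ is integer-valued and $t<1/2$, rounding $h$ removes it at no cost.

In the analysis we write $Y=F^{-1}_{Y|X}(U)$, with $U$ uniform and independent of $X$, and set $\xi=\tau-\mathbf I\{U\le\tau\}$. The unobserved variable $\xi$ has mean zero, is independent of $X$, and satisfies $\xi(Y-f_0(X))\ge0$. With the quantile loss $\rho_\tau(v)=v(\tau-\mathbf I\{v<0\})$, the definitions give

$$\rho_\tau(v)=\xi v+|v|\,\mathbf I\{\xi v<0\},\qquad \Delta(h,x)\le\mathbb P\big(\xi(Y-h(X))<0\mid X=x\big). \tag{1}$$

### 2.2 Covariate Shift

The target population has the same law of $Y$ given $X$, and covariate law $Q_X$ with density ratio $r=dQ_X/dP_X$. We write $\mathcal E_Q(h)=Q_X[\Delta(h,\cdot)]$. A pre-trained ratio $\hat r\ge0$ is obtained independently of the labeled sample, for example by the least-squares network of Feng et al. (2024), and is treated as fixed.

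## 3. Method

By (1), it is enough to decide for most pairs $(z,y)$ whether they lie above or below the quantile. The estimator makes these decisions gradually, and recomputes its weights from the pairs that remain undecided.

### 3.1 The Two-Pass Estimator

The algorithm maintains a labeling $\chi(z,y)\in\{-1,0,1\}$ and a set $\mathcal G$ of *settled* features, on which a prediction has been fixed. The *undecided* set is $\mathcal U=\{(z,y):z\notin\mathcal G,\ \chi(z,y)=0\}$. Put

$$T=128d,\quad L=\lceil\log_2T\rceil,\quad \delta=\frac1{2L+1},\quad N=48(2L+1)(L+1),$$

$$\kappa=5(N+2)(L+1)^2,\quad J=\lceil2\log n\rceil,\quad\gamma=t/n^2,\quad\lambda=(\gamma/B)^2 .$$

Split the data into a *working sample* of size $\lceil n/2\rceil$, with empirical measure $P_n$, and $2J$ *holdout batches* of size $n_1=\lfloor n/(5J)\rfloor$. Let $C_1$ be a sufficiently large universal constant.

**Algorithm 1** (the estimator $\hat f$)

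1. Start with $\mathcal G=\emptyset$ and $\chi\equiv0$.
2. Make two *passes*, first with $\alpha=n^{-1/3}$ and then with $\alpha=C_1\kappa(\log n)\sqrt{d/n}$. In each pass:
   - Freeze the pilot $\hat\xi=\tau-\mathbf I\{\chi\ne1\}$, reset $\chi\equiv0$, and keep $\mathcal G$.
   - While $P_n(\mathcal U)>4\alpha$, run a *phase* (Algorithm 2) with an unused holdout batch.
3. If $\phi(x)\in\mathcal G$, return the settled prediction. Otherwise return $\inf\{y:\chi(\phi(x),y)\ge0\}$, truncated to $[-2B,2B]$.

### 3.2 Reweighting and Fitting

At the start of a phase, set

$$p=P_n(\mathcal U),\quad K=\frac8p,\quad\eta=\frac\alpha p,\quad\beta_k=\frac{4d}p(1+\delta)^{2k},\quad\bar\beta=\frac{12d}p .$$

A feature may be *suspended* for the rest of the phase. Initially the suspended set is $\mathcal G$, and $w_0\equiv1$.

**Algorithm 2** (one phase). For $s=1,2,\ldots$, let $\mu_s$ be the restriction of $P_n$ to the undecided pairs whose features are not suspended. If $|\mu_s|\le p/2$, end the phase. Otherwise perform step $s$, as follows.

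**(a) Reweight.** Let $\pi_s=1-|\mu_s|/p$. The *level* $k$ of step 1 is $0$. For $s>1$, it is the least $k\in\{1,\ldots,L-1\}$ with $\lfloor2^k\pi_s\rfloor\ne\lfloor2^k\pi_{s-1}\rfloor$, or $L$ if there is none. For positive definite $M$, let $w_M\ge0$ vanish on suspended features and otherwise satisfy

$$w_M(z)^2=w_{s-1}(z)^2\wedge\frac{\beta_k}{z^\top M^{-1}z}.$$

Define $\Phi(M)=\mu_s[w_M^2ZZ^\top]+\lambda I$. Starting from $M=2I$, replace $M$ by $\Phi(M)$ until $M\preceq(1+\delta)\Phi(M)$. Set $w_s=w_M$ and $H_s=\Phi(M)$. Say that $z$ is *lowered* at this step if $0<w_s(z)<w_{s-1}(z)$.

**(b) Filter.** If $P_n[w_s^2ZZ^\top]\preceq2KH_s$, go to (c). Otherwise choose $v$ with $v^\top H_sv=1$ such that $g(z)=w_s(z)z^\top v$ has $P_n[g^2]>2K$. Choose $a\ge0$ maximizing $P_n(g^2>a)-K\mu_s(g^2>a)$. Suspend $\{g^2>a\}$ and go to (d).

**(c) Fit.** Obtain $\hat\psi$ as in Section 3.3. Let $\hat\theta$ minimize, over $\|\theta\|\le B$ and to accuracy $\gamma$, the function

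$$P_n[w_s\rho_\tau(Y-Z^\top\theta)]-2\eta\,\mu_s\big[w_s|Y-Z^\top\theta|\big]+\theta^\top\big(P_n[\hat\xi w_sZ]-H_s\hat\psi\big). \tag{2}$$

Put $R(z,y)=w_s(z)(y-z^\top\hat\theta)$. Let $a^*$ be the largest $a\ge0$ with $\mu_s(|R|\ge a)\ge1/(8\bar\beta)$, and let $\omega=\mu_s[|R|\wedge a^*]$.

- If $\eta\omega\le\gamma$, add $\{w_s=1\}$ to $\mathcal G$, with prediction $z^\top\hat\theta$, and end the phase.
- Otherwise choose $a\in(0,a^*]$ maximizing $a\mu_s(|R|\ge a)$, and set $\chi=\operatorname{sign}R$ on $\mathcal U\cap\{|R|\ge a\}$.

**(d) Limit changes.** Suspend every feature that has been lowered $N$ times in this phase.

The objective (2) is convex, because $\rho_\tau(v)=|v|/2+(\tau-1/2)v$ and $\eta<1/4$. The labeling rule keeps $\chi(z,y)$ nondecreasing in $y$.

Several ingredients are borrowed. Capping leverage scores by reweighting is due to Cohen et al. (2015), and the levels follow the binary-counter scheme of Bentley and Saxe (1980). Part (b) adapts the filters of robust estimation (Diakonikolas et al., 2016). Subtracting a multiple of the absolute residual, and then labeling the large residuals, follows the treatment of Massart noise by Diakonikolas et al. (2019).

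### 3.3 The Holdout Correction

The weights depend on the responses in the working sample, and the linear term in (2) corrects the resulting bias. A phase may contain order $d$ fits, so a fresh batch for each fit would cost a factor $\sqrt d$. General methods for reusing a holdout (Dwork et al., 2015; Bassily et al., 2016) also lose a power of the number of queries. We avoid this loss by querying increments that turn out to be nearly orthogonal.

Here and in Lemma 2, the index $j$ counts only the fitting steps of the phase, whose weights and matrices are written $w_j$ and $H_j$. Set $H_0^{-1}=H_0^{-1/2}=0$. The vector to be estimated is $\psi_j=P[\hat\xi w_jH_j^{-1}Z]$. Define

$$D_j=H_j^{-1}-H_{j-1}^{-1},\quad v_j(z)=(w_{j-1}-w_j)(z)\,H_{j-1}^{-1/2}z,\quad S_j=\frac{P_n[v_jv_j^\top]}K+\frac IT,$$

$$q_j(z)=\begin{pmatrix}w_j(z)D_j^{1/2}z\\ S_j^{-1/2}v_j(z)\end{pmatrix},\qquad A_j=\Big(D_j^{1/2},\ -H_{j-1}^{-1/2}S_j^{1/2}\Big).$$

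Lemma 1 shows that $D_j\succeq0$. By telescoping,

$$w_j(z)H_j^{-1}z=\sum_{i\le j}A_iq_i(z). \tag{3}$$

At fit $j$, submit the $2d$ coordinates of $\hat\xi q_j/\sqrt{2\kappa K}$ as queries. Collect their answers in a vector $y_j$, and use $\hat\psi_j=\sqrt{2\kappa K}\sum_{i\le j}A_iy_i$ in (2).

To define the answers, let $g_1,g_2,\ldots$ be all the scalar queries of the phase, and let $\hat\Sigma$ be their covariance matrix under $P_n$. The answer to $g_i$ is

$$(\text{mean of }g_i\text{ over the holdout batch})+G_i/\sqrt{n_1}. \tag{4}$$

Here $G_i$ is drawn from the conditional law of the $i$-th coordinate of $\mathcal N(0,I-\hat\Sigma)$, given that the earlier coordinates equal $G_1,\ldots,G_{i-1}$. This law depends only on the queries made so far. The variables $G_i$ are not used elsewhere.

Estimating increments is familiar from variance reduction (Nguyen et al., 2017). Adding Gaussian noise to create independence is familiar from randomized data splitting (Rasines and Young, 2023).

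### 3.4 Pre-training Estimator

Let $n_0=(2d)^{C_0}$, with $C_0$ as in Theorem 2. Put $\Gamma=\sqrt n/n_0$ and $\tilde r=\hat r\wedge\Gamma$. Divide the covariate space into the strata $\mathcal X_0=\{\tilde r<2\}$ and $\mathcal X_j=\{2^j\le\tilde r<2^{j+1}\}$, $j\ge1$. Run Algorithm 1 separately on each stratum containing at least $n_0$ observations, and predict $0$ on the others. Denote the result by $\hat f_{\hat r}$.

## 4. Theoretical Analysis

### 4.1 Theoretical Analysis for Covariate-Weighted Estimators

We first show that weights pre-trained from covariates cannot suffice.

**Theorem 1.** *Let $\tau=1/2$, $\phi(x)=(1,x)/\sqrt2$ and $t\le1/(36n^2)$. There is a law $P_X=Q_X$ on $[0,1]$ with the following property. Take any weights $w_1,\ldots,w_n\ge0$, not all zero, computed from the covariates, their law, unlabeled data and independent randomness. Then, for some model $Y\mid X\sim\mathcal N(0,\sigma(X)^2)$ with $0<\sigma\le1$, every minimizer $h$ of $\sum_iw_i\rho_\tau(Y_i-h(X_i))$ over affine functions satisfies*

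$$\mathbb E\,\mathcal E_Q(h)\ge1/96 .$$

The theorem covers the unweighted, reweighted and pre-training reweighted estimators over this class. The example satisfies the ordinary self-calibration condition with universal constants, so that condition alone does not give coverage.

### 4.2 Theoretical Analysis for the Two-Pass Estimator

The first two lemmas are deterministic and hold for every sequence of holdout answers. Let $\ell_s(z)=w_s(z)^2z^\top H_s^{-1}z$ denote the leverage.

**Lemma 1.** *Within a phase, $w_s$ and $H_s$ are nonincreasing, $\ell_s\le\bar\beta$, and the weight of each feature changes at most $N+1$ times. The phase has at most $T$ steps and ends with $P_n(\mathcal U)\le3p/4$.*

In particular, a pass has at most $J$ phases. None of these bounds depends on $B$ or $t$. The small number of weight changes is what makes the queries nearly orthogonal.

**Lemma 2.** *At every fitting step $j$, the stacked vector $q=(q_1,\ldots,q_j)$ satisfies*

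$$P_n[qq^\top]\preceq\kappa KI,\qquad\sum_{i\le j}A_iA_i^\top\preceq\kappa H_j^{-1},\qquad\|q(z)\|^2\le3dT^2K .$$

Thus $\hat\Sigma\preceq I/2$, and (4) is well defined. The next lemma is not specific to quantile regression.

**Lemma 3.** *Let queries $g=(g_1,\ldots,g_\nu)$ be answered by (4) from $n_1$ independent draws from $P$. Suppose that $g_i$ and the leading $i\times i$ block of $\hat\Sigma$ are functions of the first $i-1$ answers. Let $\varrho\ge8\sqrt\nu$ and $n_1\ge(3b\varrho)^6$. Assume that, for every sequence of answers,*

$$\|g\|\le b\ \text{ pointwise},\qquad\hat\Sigma\preceq I/2,\qquad\|\hat\Sigma-\operatorname{Cov}_P(g)\|\le\varrho^{-2}.$$

*Let $e_i=\sqrt{n_1}\,(\text{answer to }g_i-P[g_i])$. Then, for every Borel set $E\subseteq\mathbb R^\nu$,*

$$\mathbb P(e\in E)\lesssim\mathbb P\big(\mathcal N(0,I)\in E\big)+\exp(-\varrho^2/4).$$

An event that is rare for independent Gaussian errors therefore remains rare for the adaptive errors. We can now state the main result.

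**Theorem 2.** *There is a universal constant $C_0$ with the following property. Suppose that Assumption 1 holds and $n\ge(2d)^{C_0}$. Then, with probability at least $1-1/n$,*

$$\mathcal E_P(\hat f)\lesssim(\log n)^7\sqrt{\frac dn}.$$

*The estimator is computed, and evaluated at any feature vector, in expected time polynomial in $n$ and $\log(B/t)$.*

Up to logarithms in $d$ and $1/\epsilon$, coverage error $\epsilon$ thus needs $d/\epsilon^2+d^{\mathcal O(1)}$ observations. The bound is uniform over the quantile level, the design and the conditional law of the response. For example, the conditional density may vanish at the quantile for some covariates and exceed $2^n$ for others.

### 4.3 Theoretical Analysis for the Pre-training Estimator

**Assumption 2.** *$P_X[r^2]\le V$ and $\|\hat r-r\|_{L_2(P_X)}\le\varepsilon\le1$.*

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $n\ge n_0^2$. Then the polynomial-time estimator $\hat f_{\hat r}$ satisfies*

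$$\mathbb E\,\mathcal E_Q(\hat f_{\hat r})\lesssim(\log n)^8\left\{\sqrt{\frac{Vd}n}+\varepsilon\Big(\frac dn\Big)^{1/4}\right\}+P_X\big[(r-\sqrt n/n_0)_+\big].$$

The last term vanishes for a bounded ratio once $n$ is large. If $P_X[r^{2+a}]\le\Xi$ for some $a>0$, it is at most $\Xi(n_0/\sqrt n)^{1+a}$. Neither smoothness nor a lower bound is required of $r$.

The pre-training error is multiplied by a vanishing factor. Accuracy $\varepsilon\le\sqrt V(d/n)^{1/4}$ therefore already gives the rate attained with a known ratio. The next theorem shows that this threshold is sharp up to logarithms.

**Theorem 4.** *Fix $\tau$, and let $B\ge\sqrt d$, $2\le V\le n/d$ and $\varepsilon\in[0,1]$. There are a feature map and constants $c_\tau,C_\tau>0$, depending only on $\tau$, such that every estimator $h$ satisfies*

$$\sup\mathbb E\,\mathcal E_Q(h)\ge c_\tau\left\{\sqrt{\frac{Vd}n}+\varepsilon\Big(\frac dn\Big)^{1/4}\right\}.$$

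*The supremum is over $(P,Q_X,\hat r)$ satisfying Assumptions 1 and 2 and $r\le V+C_\tau(n/d)^{1/4}$. The estimator may use $P_X$, $\hat r$, any fixed number of unlabeled target observations and unlimited computation.*

## 5. Conclusion and Discussion

For a linear quantile model, regularity of the response is not needed for near-minimax conditional coverage, either statistically or computationally. Weights pre-trained from covariates cannot replace it, whereas weights learned from the responses can. Under covariate shift, the pre-trained ratio improves the worst-case rate from $n^{-1/4}$ to $n^{-1/2}$ once its own error is of order $n^{-1/4}$.

The results have several limits. The features are fixed, so the training of hidden layers is not covered. The fitted predictor is assembled from many linear fits and is not itself linear. The exponent $C_0$ and the logarithmic factors have not been optimized, and we make no claim about practical performance. We do not know whether a polynomial-time estimator attains the same scale-free rate throughout the range $d\le n<(2d)^{C_0}$.

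## Appendix A. Proof of the Main Results

### A.1 Proof of Theorem 1

Let $b=1/(4n)$ and $\sigma_0=1/(36n^2)$. Let $X$ be uniform on the left points $\{0,b\}$ and the right points $\{1-b,1\}$. The law of the weights does not depend on $\sigma$. After reflecting the interval if necessary, we may assume that the largest weight $w^*$ is attained on the right with probability at least $1/2$. Set $\sigma=1$ on the right and $\sigma=\sigma_0$ on the left.

Condition on such covariates and weights. Flipping the sign of the response with weight $w^*$ shows that, with probability at least $1/2$,

$$\Big|\sum_{\text{right}}w_iX_i\operatorname{sign}Y_i\Big|\ge w^*/2 .$$

Independently of the signs, all right responses exceed $1/(2n)$ in absolute value with probability at least $1/2$.

On these events, suppose that $|h|\le2\sigma_0$ at both left points. Then $|h|\le2\sigma_0+4\sigma_0/b\le1/(2n)$ on $[0,1]$. The right residuals therefore have the signs of the $Y_i$. Optimality in the slope bounds the displayed sum by $\sum_{\text{left}}w_iX_i\le w^*/4$, a contradiction.

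Hence, with probability at least $1/8$, we have $|h|>2\sigma_0$ at a left point. This point has mass $1/4$. Since $t\le\sigma_0$, its coverage error is at least $\mathbb P(0<\mathcal N(0,1)<1)>1/3$. ∎

### A.2 Proof of the Lemmas

#### A.2.1 Proof of Lemma 1

*Reweighting.* The map $\Phi$ is monotone in the Loewner order, and $\lambda I\preceq\Phi(M)\preceq2I$. The iterates in (a) therefore decrease. Each replacement divides the determinant by more than $1+\delta$, so there are at most $d\log(2/\lambda)/\log(1+\delta)$ replacements.

At termination, $M^{-1}\preceq H_s^{-1}\preceq(1+\delta)M^{-1}$. At a step of level $k$, this gives

$$\ell_s\le(1+\delta)\beta_k\le\bar\beta\ \text{ everywhere},\qquad\ell_s\ge\beta_k\ \text{ on lowered features}, \tag{5}$$

where we used $(1+\delta)^{2L+1}\le3$.

Both $w_s$ and $\mu_s$ are nonincreasing, and hence so is $H_s$. In particular, $\ell_s(z)$ is nondecreasing while $w_s(z)$ stays fixed. Moreover,

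$$\mu_s[\ell_s]=d-\lambda\operatorname{tr}H_s^{-1} \tag{6}$$

is nonincreasing and at most $d$. By (d), a weight changes through at most $N$ lowerings and one suspension.

*Number of steps.* In a filtering step, $g^2\le\bar\beta$ and $\mu_s[g^2]\le1$. Hence

$$\int_0^{\bar\beta}\big\{P_n(g^2>a)-K\mu_s(g^2>a)\big\}\,da\ge K .$$

The suspended set $E$ thus satisfies $P_n(E)\ge K\mu_s(E)+K/\bar\beta$. These sets are disjoint, because $g$ vanishes on features already suspended. There are therefore at most $\bar\beta/K=3d/2$ filtering steps, and together they remove at most $1/K=p/8$ from $\mu$.

Each labeling removes at least $1/(8\bar\beta)=p/(96d)$, and settling occurs at most once. The phase has at most $T$ steps.

*Number of lowerings.* Let step $s$ have level $k\ge1$, and let $s'<s$ be the last step of smaller level. The value of $\lfloor2^{k-1}\pi\rfloor$ does not change from $s'$ to $s$. Hence $|\mu_{s'}|-|\mu_s|\le2^{1-k}p$, and (5) and (6) give

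$$\mu_s[\ell_s-\ell_{s'}]\le\mu_{s'}[\ell_{s'}]-\mu_s[\ell_{s'}]\le2^{1-k}p\bar\beta .$$

Consider a point in the support of $\mu_s$. If it was not lowered in $(s',s]$, then $\ell_s\ge\ell_{s'}$ there. If it was, applying (5) at its last lowering and at $s'$ gives

$$\ell_s-\ell_{s'}\ge\beta_k-(1+\delta)\beta_{k-1}\ge\delta\bar\beta/3 .$$

The $\mu_s$-mass lowered at step $s$ is therefore at most $6(2L+1)2^{-k}p$. This bound is trivial for $k=0$.

There are at most $2^k$ steps of level $k$. For $0<k<L$, each one increases $\lfloor2^k\pi\rfloor$, and for $k=L$ we use $T\le2^L$. The lowered masses thus sum to at most $6(2L+1)(L+1)p=Np/8$. A point removed by (d) contributes $N$ times to this sum, so (d) removes at most $p/8$.

*Progress.* If the phase ends with $|\mu_s|\le p/2$, then at least $p/2-p/8-p/8=p/4$ has been labeled.

Suppose instead that it ends by settling. Points in the support of $\mu_s$ with $w_s<1$ have been lowered, so they have $\ell_s\ge\beta_0$. By (6), their mass is at most $d/\beta_0=p/4$. Since $|\mu_s|>p/2$, at least $p/4$ is settled. ∎

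#### A.2.2 Proof of Lemma 2

We use the dyadic decomposition of Rademacher and Menshov. Fix $c_1,\ldots,c_j\in\mathbb R^d$, and write $\|c\|^2=\sum_i\|c_i\|^2$. For a dyadic block $\mathcal I\subseteq\{1,\ldots,j\}$ with last element $m$, define

$$u_{\mathcal I}=\sum_{i\in\mathcal I}D_i^{1/2}c_i,\qquad h_{\mathcal I}(z)=w_m(z)z^\top u_{\mathcal I}.$$

Since $\sum_{i\in\mathcal I}D_i\preceq H_m^{-1}$, we have $u_{\mathcal I}^\top H_mu_{\mathcal I}\le\sum_{i\in\mathcal I}\|c_i\|^2$. Every fitting step satisfies $P_n[w_m^2ZZ^\top]\preceq2KH_m$, and each index lies in at most $L+1$ blocks. The function $h^2=\sum_{\mathcal I}h_{\mathcal I}^2$ therefore satisfies

$$P_n[h^2]\le2K(L+1)\|c\|^2 . \tag{7}$$

*First bound.* For fixed $z$, the indices split into at most $N+2$ intervals on which $w_i(z)$ is constant. Each interval is a disjoint union of at most $2(L+1)$ blocks. By Cauchy–Schwarz,

$$\Big(\sum_iw_i(z)z^\top D_i^{1/2}c_i\Big)^2\le2(N+2)(L+1)h(z)^2 .$$

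By (7), the stacked upper halves of the $q_i$ have second-moment matrix at most $4K(N+2)(L+1)^2I$.

Each lower half has second-moment matrix at most $KI$, and at most $N+1$ of them are nonzero at any $z$. Their stack has second-moment matrix at most $K(N+1)I$. Adding the two operator norms proves the first bound.

*Second bound.* Fix $x\in\mathbb R^d$ and take $c_i=D_i^{1/2}x$, so that $\|c\|^2=x^\top H_j^{-1}x$. Using $j\le T$, we have

$$\sum_i\|A_i^\top x\|^2\le2\|c\|^2+\frac1KP_n\Big[\sum_i(w_{i-1}-w_i)^2(Z^\top H_{i-1}^{-1}x)^2\Big].$$

The vector $H_{i-1}^{-1}x$ is a sum of at most $L+1$ vectors $u_{\mathcal I}$, over blocks ending before $i$. Since the weights are nonincreasing, each summand in the bracket is at most $(L+1)h^2$. At most $N+1$ summands are nonzero. By (7), the total is at most $\{2+2(N+1)(L+1)^2\}\|c\|^2\le\kappa\|c\|^2$.

*Third bound.* The two halves of $q_i$ have squared norms at most $\bar\beta$ and $T\bar\beta$. Hence $\|q\|^2\le2T^2\bar\beta=3dT^2K$. ∎

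#### A.2.3 Proof of Lemma 3

The map from the scaled answers to $e$ shifts each coordinate by a function of the earlier ones. It is a bijection that preserves Lebesgue measure. A fixed value of $e$ thus fixes all the queries and $\hat\Sigma$.

Given the holdout sample, the conditional densities of the $G_i$ multiply to the density $\varphi_W$ of $\mathcal N(0,W)$, where $W=I-\hat\Sigma$. The density of the error vector is therefore

$$f(e)=\mathbb E\,\varphi_W(e-S),\qquad S=n_1^{-1/2}\sum_{i\le n_1}\big(g(O_i)-P[g]\big).$$

Here the $O_i$ are independent with law $P$, and $g$ is nonrandom once $e$ is fixed.

Fix $u\in\mathbb R^\nu$ with $\|u\|\le\varrho$, and write $\zeta=u+\mathrm is$. Gaussian Fourier inversion gives

$$f(e)=(2\pi)^{-\nu}\int\exp\big(-\zeta^\top e+\tfrac12\zeta^\top W\zeta\big)\,\mathbb E\exp(\zeta^\top S)\,ds .$$

Suppose that $\|s\|\le\varrho$. Each summand of $\zeta^\top S$ is centered and has modulus at most $x=3b\varrho/\sqrt{n_1}$, where $n_1x^3\le1$. A second-order Taylor expansion and the inequality $|1+a|\le\exp(\operatorname{Re}a+|a|^2/2)$ give

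$$|\mathbb E\exp(\zeta^\top S)|\le\exp\big\{\tfrac12\operatorname{Re}\zeta^\top\operatorname{Cov}_P(g)\zeta+Cn_1x^3\big\}\lesssim\exp\big\{\tfrac12\operatorname{Re}\zeta^\top\hat\Sigma\zeta\big\}.$$

The modulus of the integrand is then $\lesssim\exp(-u^\top e+\|u\|^2/2-\|s\|^2/2)$.

For $\|s\|>\varrho$, use $|\mathbb E\exp(\zeta^\top S)|\le\mathbb E\exp(u^\top S)$, the preceding bound at $s=0$, and $W\succeq I/2$. The modulus is then $\lesssim\exp(-u^\top e+\|u\|^2/2-\|s\|^2/4)$. Also,

$$\int_{\|s\|>\varrho}\exp(-\|s\|^2/4)\,ds\le\exp(-\varrho^2/8)(8\pi)^{\nu/2}\le(2\pi)^{\nu/2}.$$

Combining the two ranges yields

$$f(e)\lesssim(2\pi)^{-\nu/2}\exp(-u^\top e+\|u\|^2/2).$$

If $\|e\|\le\varrho$, take $u=e$ to obtain $f(e)\lesssim\varphi_I(e)$. Otherwise take $u=\varrho e/\|e\|$ to obtain

$$f(e)\lesssim\exp(-\varrho\|e\|/2)\le\exp\big\{-\varrho^2/4-\varrho\|e\|_1/(4\sqrt\nu)\big\}.$$

The last function has integral $\exp(-\varrho^2/4)(8\sqrt\nu/\varrho)^\nu\le\exp(-\varrho^2/4)$. ∎

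### A.3 Proof of Theorem 2

Finitely many quantities of the form $(2d\log n)^{\mathcal O(1)}$ occur below. We take $C_0$ so large that each is at most $n^{1/20}$.

#### A.3.1 Uniform Deviations on the Working Sample

We use two standard results.

- Suppose that a class of sets has $a$ real parameters, and that membership is decided by $a'$ arithmetic operations and comparisons. Then its VC dimension is $\mathcal O(aa')$ (Goldberg and Jerrum, 1995).
- For a class of VC dimension at most $v\ge1$, there is $\Lambda=\mathcal O(v\log n)$ such that, with probability at least $1-n^{-2}$, all its sets satisfy

$$|P_n(E)-P(E)|\le\sqrt{\Lambda P(E)/n}+\Lambda/n . \tag{8}$$

The second statement follows from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1).

By Lemma 1, any run of Algorithm 1 has at most $2JT$ steps. The effect of each step on $w$, $\chi$ and $\mathcal G$ is described by $\mathcal O(d^2)$ real numbers. Given these numbers, $\mathcal O(JTd^2)$ operations compute every $w_s(z)^2$, the values of $\chi$ and $\hat\xi$, and membership in $\mathcal G$.

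Consider the following sets of $(z,y,\xi)$, for all parameter values:

- the sets $\{z\notin\mathcal G,\ \chi(z,y)\ne\operatorname{sign}\xi\}$;
- the superlevel sets of $(\hat\xi-\xi)w_s(z)z^\top v$;
- the superlevel sets of $\hat\xi\,(c_1w_s+c_2w_{s'})(z)\,z^\top v$, and of products of two such functions.

Each membership test involves at most four square roots, which can be eliminated by repeated squaring and sign checks. Thus (8) holds for all these sets, with $\Lambda=(2d\log n)^{\mathcal O(1)}$. From now on, fix a working sample for which it holds.

#### A.3.2 Accuracy of the Correction

Consider a phase in a pass whose pilot satisfies $P(Z\notin\mathcal G,\ \hat\xi\ne\xi)\le p_0$. We take $p_0=1$ in the first pass. In the second we take $p_0=n^{-1/4}$, which is verified in Section A.3.4. Condition on everything before the phase.

We apply Lemma 3 with $\nu=2dT$, $b=T\sqrt d$ and $\varrho=8\sqrt{\nu\log n}$, padding with zero queries if needed. Lemma 2 gives the first two conditions. Integrating (8) over superlevel sets gives

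$$\|\hat\Sigma-\operatorname{Cov}_P(g)\|\lesssim\nu b^2\sqrt{\Lambda/n}$$

for every sequence of answers. The remaining conditions then follow from the choice of $C_0$.

Let $e_{(i)}\in\mathbb R^{2d}$ be the block of errors at fit $i$. By (3),

$$\hat\psi_j-\psi_j=\sqrt{2\kappa K/n_1}\,\sum_{i\le j}A_ie_{(i)} .$$

Suppose first that $e$ is standard Gaussian. The matrix $A_i$ depends only on earlier blocks. For fixed $x$, the process $M_j=\sum_{i\le j}x^\top A_ie_{(i)}$ is therefore a martingale with conditionally Gaussian increments. By Lemma 2, its predictable variance satisfies $V_j\le\kappa\,x^\top H_j^{-1}x$.

For each $i$, run $M_j-M_{i-1}$ over $j\ge i$ for as long as $V_j\le2V_i$. By the exponential maximal inequality, its absolute value exceeds $2\sqrt{5V_i\log n}$ with probability at most $2n^{-5}$. Now cut time into epochs, starting a new one whenever the variance exceeds twice its value at the start of the current one. Summing the resulting geometric series gives

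$$|M_j|\le7\sqrt{5V_j\log n}\quad\text{for all }j,$$

except with probability $2Tn^{-5}$.

Take a union bound over $x$ among the working features and the coordinate vectors, and apply Lemma 3. Under the actual law of $e$, with probability $1-\mathcal O(n^{-3})$,

$$|x^\top(\hat\psi_j-\psi_j)|\lesssim\kappa\sqrt{\frac{K\log n}{n_1}}\,\big(x^\top H_j^{-1}x\big)^{1/2} \tag{9}$$

for all $j$ and all scalar multiples $x$ of these vectors.

Fix a fitting step and drop its index. Since $P[\xi wZ]=0$,

$$\mathbf g:=P_n[(\hat\xi-\xi)wZ]-H\hat\psi=(P_n-P)[(\hat\xi-\xi)wZ]-H(\hat\psi-\psi).$$

Let $x$ be as in (9), with $x^\top H^{-1}x\le\bar\beta$. The function $(\hat\xi-\xi)wZ^\top H^{-1}x$ is bounded by $\bar\beta$ and is nonzero with probability at most $p_0$. Hence (8) and (9) give

$$|x^\top H^{-1}\mathbf g|\le\frac Cp\left(d\sqrt{\frac{\Lambda p_0}n}+\kappa(\log n)\sqrt{\frac dn}\right)\le\frac\alpha p=\eta . \tag{10}$$

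The last inequality holds in both passes, by the choices of $C_1$ and $C_0$.

Apply (10) to the vectors $w(Z_i)Z_i$, and to $\sqrt{\lambda\bar\beta}$ times each coordinate vector. Since $\bar\beta\ge d$, the latter choices give $\|H^{-1}\mathbf g\|\le\eta/\sqrt\lambda$. Now write $\mathbf g^\top v=(H^{-1}\mathbf g)^\top Hv$ and expand $H$. For $\|v\|\le2B$, this yields

$$|\mathbf g^\top v|\le\eta\,\mu\big[|wZ^\top v|\big]+\gamma . \tag{11}$$

#### A.3.3 Analysis of One Fit

Define

$$W(\theta)=P_n\big[w|Y-Z^\top\theta|\,\mathbf I\{\xi(Y-Z^\top\theta)<0\}\big].$$

By (1), the objective (2) equals

$$W(\theta)+\mathbf g^\top\theta-2\eta\,\mu\big[w|Y-Z^\top\theta|\big]$$

up to a constant. Assumption 1 and $w\le1$ give $W(\theta_0)\le\gamma$.

Let $R_0=w(z)(y-z^\top\theta_0)$ and $u=R_0-R=w(z)z^\top(\hat\theta-\theta_0)$. Comparing $\hat\theta$ with $\theta_0$ and using (11), we obtain

$$W(\hat\theta)\le\eta\,\mu\big[|u|+2|R|-2|R_0|\big]+3\gamma\le\eta\,\mu\big[4(|R|\wedge|u|)-|u|\big]+3\gamma . \tag{12}$$

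The second inequality uses $|R_0|\ge\big||R|-|u|\big|$.

The leverage bound gives

$$\|u\|_\infty^2\le\bar\beta\big(\mu[u^2]+4\gamma^2\big)\le\bar\beta\|u\|_\infty\,\mu[|u|]+4\bar\beta\gamma^2 .$$

Since $\bar\beta\ge4$, it follows that

$$\|u\|_\infty\le\bar\beta\big(\mu[|u|]+\gamma\big). \tag{13}$$

By the definition of $a^*$, we have $\mu(|R|>a^*)\le1/(8\bar\beta)$. Hence $\mu[|R|\wedge|u|]\le\omega+(\mu[|u|]+\gamma)/8$. Substituting into (12) yields

$$W(\hat\theta)+\tfrac12\eta\,\mu[|u|]\le4\eta\omega+4\gamma . \tag{14}$$

*Settling.* If $\eta\omega\le\gamma$, then (13), (14) and $\alpha\ge\sqrt{d/n}$ give

$$\|u\|_\infty\le17\bar\beta\gamma/\eta=204\,d\gamma/\alpha\le t/2 .$$

On $\{w=1\}$, the settled prediction is therefore within $t$ of $f_0$. Its coverage error is zero.

*Labeling.* If $\eta\omega>\gamma$, then $W(\hat\theta)\le8\eta\omega$. Let $a$ be the chosen threshold, and put $F=a\mu(|R|\ge a)$. Then $a^*p/(96d)\le F\le a^*p$, and so

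$$\omega=\int_0^{a^*}\mu(|R|\ge x)\,dx\le\int_0^{a^*}\Big(p\wedge\frac Fx\Big)dx\le F\{1+\log(96d)\}\le LF .$$

The empirical mass labeled differently from $\operatorname{sign}\xi$ at this step is therefore at most

$$W(\hat\theta)/a\le8\eta L\,\mu(|R|\ge a).$$

The labeled sets are disjoint. Over the whole phase, the wrongly labeled mass is thus at most $8\eta Lp=8L\alpha$.

#### A.3.4 Completion of the Proof

A pass has at most $J$ phases and leaves undecided mass at most $4\alpha$. By (8), its final state satisfies

$$P\big(Z\notin\mathcal G,\ \chi(Z,Y)\ne\operatorname{sign}\xi\big)\le2(4+8LJ)\alpha+3\Lambda/n . \tag{15}$$

For the first pass, the right side is at most $n^{-1/4}$. This verifies the value of $p_0$ used in the second pass. For the second pass, the right side is $\lesssim L^5(\log n)^2\sqrt{d/n}$, because $\kappa\lesssim L^4$. The total failure probability is $n^{-2}+\mathcal O(Jn^{-3})\le1/n$.

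Let $h(z)=\inf\{y:\chi(z,y)\ge0\}$, which may be infinite. We have $\chi=-1$ below $h$ and $\chi\ge0$ above $h$. Hence $\xi(Y-h(Z))<0$ implies $\chi(Z,Y)\ne\operatorname{sign}\xi$. Truncation moves $h$ toward $f_0$ and cannot increase $\Delta$. The error bound now follows from (1), (15) and the zero error on $\mathcal G$.

It remains to bound the running time. There are at most $2JT$ steps, each with $\mathcal O(dL\log(2/\lambda))$ iterations in (a). All thresholds are found by sorting. The convex objective (2) has Lipschitz constant at most $3+\|H\hat\psi\|$, whose logarithm has expectation polynomial in $n$ and $\log(B/t)$. The ellipsoid method therefore minimizes it to accuracy $\gamma$ in the stated time. To evaluate $\hat f$, replay the stored steps at the given feature vector and track the interval of undecided values of $y$. ∎

### A.4 Proof of Theorem 3

Write $\Delta=\Delta(\hat f_{\hat r},\cdot)\in[0,1]$ and $p_j=P_X(\mathcal X_j)$. There are $\mathcal O(\log n)$ strata. Given the stratum memberships, the observations in each stratum are independent draws from a law that satisfies Assumption 1.

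If $np_j\le4n_0$, then $P_X[\Delta\mathbf I_{\mathcal X_j}]\le4n_0/n$. Otherwise, by Chebyshev's inequality, the stratum has at least $np_j/2$ observations except with probability $4/(np_j)$. In either case, Theorem 2 gives

$$\mathbb E\,P_X[\Delta\mathbf I_{\mathcal X_j}]\lesssim(\log n)^7\sqrt{p_jd/n}+n_0/n .$$

We have $\sum_j4^jp_j\le1+(\sqrt V+1)^2\le5V$ and $\sum_j2^j\le2\Gamma$. By Cauchy–Schwarz and $n_0\le\sqrt n$,

$$\mathbb E\,P_X[\tilde r\Delta]\lesssim(\log n)^8\sqrt{Vd/n},\qquad\mathbb E\,P_X[\Delta]\lesssim(\log n)^8\sqrt{d/n}.$$

Finally, $r\le\tilde r+|r-\hat r|+(r-\Gamma)_+$ and $P_X[|r-\hat r|\Delta]\le\varepsilon\sqrt{P_X[\Delta]}$. Jensen's inequality completes the proof. ∎

### A.5 Proof of Theorem 4

Let $X=(j,s)\in\{0,\ldots,d\}\times[0,1]$. Under the source law, $s$ is uniform and independent of $j$. Let $\phi(j,s)$ be the $j$-th coordinate vector, with $\phi(0,s)=0$. Draw $\theta_0=\sigma$ uniformly from $\{-1,1\}^d$. The response is $0$ for $j=0$ and takes values in $\{-1,1\}$ otherwise. Call a prediction *wrong* if $h\le0$ and $\sigma_j=1$, or if $h>0$ and $\sigma_j=-1$. We apply Assouad's argument to two families.

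*The first term.* Give each $j\ge1$ source mass $1/(Vd)$, and let $\hat r=r=V\mathbf I\{j\ge1\}$. Set

$$\mathbb P(Y=-1\mid X)=\tau-\sigma_ja,\qquad a=c\sqrt{Vd/n}.$$

The conditional quantile is $\sigma_j$. Since $t<1$, a wrong prediction has coverage error at least $a$.

Flipping one $\sigma_j$ changes the law of the data by Kullback–Leibler divergence at most $C_\tau na^2/(Vd)$. This is at most $1/2$ for small $c=c(\tau)$. By Pinsker's inequality, the prediction at a target point is wrong with probability at least $1/4$. The risk is therefore at least $a/4$.

*The second term.* Give each $j\ge1$ mass $1/d$, and let $\hat r\equiv1$. Choose a rational $a$ between $\tfrac c2\sqrt{d/n}$ and $c\sqrt{d/n}$. Divide $[0,1]$ into $M$ equal cells, with $aM$ an integer, and let $S$ be the union of $aM$ cells chosen uniformly at random.

For $s\in S$, put $Y=\sigma_j$. For $s\notin S$, put $\mathbb P(Y=-1\mid X)=\tau$. In both cases $\sigma_j$ is a conditional quantile. Define

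$$r=1-\varepsilon\sqrt a+\varepsilon a^{-1/2}\,\mathbf I\{s\in S\}.$$

Then $\|r-\hat r\|_{L_2(P_X)}\le\varepsilon$, $P_X[r^2]\le2$, $r\le1+a^{-1/2}$ and $Q_X(s\in S)\ge\varepsilon\sqrt a$. On $S$, a wrong prediction has coverage error at least $\tau\wedge(1-\tau)$.

Draw a test point from $Q_X$ conditioned on $s\in S$. As $M\to\infty$, the test point and all labeled and unlabeled observations fall in distinct cells with probability tending to one. On that event, averaging over $S$ makes their cells a uniformly random ordered selection, independent of $\sigma$, the indices $j$ and the responses.

The experiment therefore converges in total variation to one in which the coordinates $s$ carry no information and

$$\mathbb P(Y=-1\mid j)=(1-a)\tau+a\,\mathbf I\{\sigma_j=-1\}.$$

In this limit, flipping $\sigma_j$ gives divergence at most $C_\tau na^2/d\le1/2$. For large $M$, the prediction at the test point is thus wrong with probability at least $1/5$. The risk is at least $(\tau\wedge(1-\tau))\,\varepsilon\sqrt a/5$.

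The supremum is at least the average of the two lower bounds. ∎
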